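# Facets of the opportunistic replacement polytope: Their number, coefficients, and Chvátal rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The replacement polytope is the convex hull of the feasible maintenance schedules, over a horizon $T$, for $N$ components with life limits $2\le T_1\le\dots\le T_N<T$. Almgren et al. took the first steps towards its linear description. We estimate the size of the complete description. Let $K=\sum_i T/T_i$. Suppose that $3\le N\le T_1$, that the life limits are within a constant factor of each other, that $14T_N\le T\le T_1^{O(1)}$, and that $K$ is at least a sufficiently large multiple of $\log T_1$. Then the number of facets and the largest facet coefficient are both $K^{\Theta(NT)}$. In particular, for large $T$ and every $3\le N\le T/14$, there are instances with $(NT)^{\Theta(NT)}$ facets of Chvátal rank $\Omega(NT)$. Coefficients exponential in $T$ occur already for some two-component instances. We also determine exactly when the constraints of the model describe the polytope completely.

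## Introduction

Every stop for maintenance of an aircraft engine or a power plant carries a cost that does not depend on the work done. It may therefore pay to replace a component early, at a stop caused by another one. When the life limits are known, the best schedule can be found by integer programming.

The success of that approach depends on how well linear inequalities capture the convex hull of the feasible schedules. The model is simple, and for a fixed number of components it can be solved in time polynomial in $T$ by dynamic programming over their ages. One might thus hope that a few classes of facets, obtained by a few rounds of Chvátal–Gomory rounding, would suffice for small systems. This article shows that they do not, and measures how much more is needed.

## 1 Background

### 1.1 Earlier work

The model goes back to Dickman, Epstein, and Wilamowsky [7]. Almgren et al. [1] show that the replacement polytope is full-dimensional and that the necessary constraints of the model define facets. They give one instance where these facets are insufficient. They also derive at most $N^2T$ further inequalities with coefficients 0 and 1, and suggest generalizing the rounding that produced them. In [2] the problem with time-dependent costs is proved NP-hard, and a class of facets is obtained by $\{0,\frac12\}$-rounding. The facial structure is also the subject of the thesis [11], whose text we have not consulted.

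General 0/1 polytopes of dimension $D$ can have $D^{\Omega(D)}$ facets. This was shown by random constructions [4, 8], and explicitly by Castillo and Ferroni [6], who use the permutohedron. Alon and Vũ [3] construct the ill-conditioned 0/1 matrices that lead to coefficients of size $D^{\Omega(D)}$. In these works the vertices may be chosen freely, whereas a three-component replacement polytope is determined by four integers.

We borrow several ideas. Lemma 10 counts permutations, as does [6], and Lemma 11 uses the matrices of [3]. Proposition 4 adapts the volume argument for 0/1 polytopes, due to Bárány (see [9]). Locating complicated polytopes among the faces of a structured one is the method of [5].

### 1.2 Scope and outline

Section 2 states the model. In Section 3 we characterize the instances for which the basic facets suffice. We also bound the number of facets and their coefficients by $(10K)^{(N+1)(T-1)}$ for every instance.

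Section 4 contains the main result, Theorem 5, which provides a large class of facets for three or more components. Under the assumptions listed in the abstract, this class attains both upper bounds up to a constant factor in the exponent. Section 5 treats two components whose life limits differ by at most one.

## 2 The deterministic replacement model

Let $2\le T_1\le\dots\le T_N\le T-1$ be integers. For $t=1,\dots,T-1$, the variable $x_{it}$ indicates a replacement of component $i$, and $z_t$ indicates a maintenance occasion. The constraints are

$$\sum_{t=\ell}^{\ell+T_i-1}x_{it}\ge1,\qquad i=1,\dots,N,\quad \ell=1,\dots,T-T_i,\tag{1}$$

$$0\le x_{it}\le z_t\le 1,\qquad i=1,\dots,N,\quad t=1,\dots,T-1.\tag{2}$$

Let $P$ be the polytope defined by (1)–(2), and $S$ the set of its integer points, the *schedules*. The *replacement polytope* is $\operatorname{conv}S$.

The time intervals in (1) are called *windows*. For a binary vector, (1) says that consecutive replacements of component $i$ are at most $T_i$ apart, when $0$ and $T$ are counted as replacements. We write

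$$D=(N+1)(T-1),\qquad K=\sum_{i=1}^N T/T_i .$$

Logarithms are to base 2.

## 3 The replacement polytope

### 3.1 Polyhedral combinatorics

The polytope $\operatorname{conv}S$ has dimension $D$ [1, Proposition 5]. Each facet is therefore defined by a unique inequality $a\cdot(x,z)\ge\beta$ in which the entries of $a$ are coprime integers. The *height* of the facet is $\|a\|_\infty$, and its *slack* is the function $a\cdot(x,z)-\beta$. Its *rank* is the least $j$ such that the inequality is valid for the $j$th Chvátal–Gomory closure of $P$.

We identify a face of $\operatorname{conv}S$ with the set of schedules in it, and use two standard facts.

- **(F1)** If an affine function is nonnegative on a face, then its zeros in that face form a face.
- **(F2)** If a schedule $q$ is not in a face $F$, then some facet contains $F$ but not $q$.

By (F1) we may fix variables at 0 or 1 and make constraints tight. We also use it as follows. Suppose that the unfixed replacements of component $j$ are confined to successive sets of times, called *layers*, and that skipping a layer would leave a gap longer than $T_j$. We may then require exactly one replacement in each layer. If a quantity attached to the chosen time cannot increase from one layer to the next, we may further require it to stay the same.

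**Proposition 1** (total unimodularity, [10, pp. 542–543]). *An integer matrix is totally unimodular if and only if each set of its columns can be given signs $\pm1$ so that the signed sum has all entries in $\{0,\pm1\}$.* □

The next lemma is a standard consequence of linear programming duality.

**Lemma 2** (height and rank). *A facet of rank $j$ has height at most $D^j$.*

**Proof.** Let $Q=\{\xi\in\mathbb R^D: A\xi\ge b\}$ be a nonempty polytope with integer data, and let the entries of $A$ be at most $B$ in absolute value. For an integer vector $a$ there is $\mu\ge0$, with at most $D$ nonzero entries, such that $\mu A=a$ and $\mu b=\min_Q a\xi$.

The cut $a\xi\ge\lceil\mu b\rceil$ is the sum of $\lfloor\mu\rfloor A\xi\ge\lfloor\mu\rfloor b$ and the cut with multipliers $\mu-\lfloor\mu\rfloor$. Hence the closure of $Q$ has a finite integer description with coefficients bounded by $DB$. By induction, the $j$th closure of $P$ has one with coefficients bounded by $D^j$.

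A facet inequality of $\operatorname{conv}S$ that is valid for this closure defines a facet of it. A positive integer multiple of the inequality therefore occurs in the description. □

### 3.2 When the basic facets suffice

Example 10 of [1] shows that $P\ne\operatorname{conv}S$ is possible. The following result settles every instance.

**Proposition 3** (integrality). *The equality $P=\operatorname{conv}S$ holds if and only if* (i) *$N=1$, or* (ii) *$T_N=2$, or* (iii) *$N=2$ and $T_1=T_2\ge T-2$.*

**Proof.** In the three cases we show that the constraint matrix is totally unimodular. Let $J$ be a set of columns. We give all columns of the same time $t$ the same sign, which takes care of the rows (2). In case (i), alternate the signs along the $x$-columns in $J$. In case (ii), use the sign $(-1)^t$.

In case (iii), each window consists of the set $I$ of times common to all windows, and at most one more time. Give the times outside $I$ the sign $-1$. Within $I$, alternate the signs, starting with $+1$, over the times for which both $x$-columns are in $J$. For each component separately, continue this alternation over the times for which only its own $x$-column is in $J$. Each component then has signed sum 0 or 1 over $I$, so Proposition 1 applies.

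In each remaining case we exhibit a point of $P\setminus\operatorname{conv}S$. Unless otherwise specified, $z_t=1$. Components not mentioned have $x_i=z$, and the unspecified entries of the other components are 0. Every constraint that is tight at the point would be tight for each schedule in a convex decomposition of it.

*Case $T_1<T_N$.* Put $t=T_1+1$ and $z_1=z_t=\frac12$. Let $x_1$ be $\frac12$ on the residues $1,2$ modulo $T_1$, and let $x_N$ be $\frac12$ on the residues $1,t$ modulo $T_N$. The first two windows of component 1 force $z_1=z_t$ in each schedule. The first window of component $N$ forces $z_1+z_t=1$, a contradiction.

*Case $T_1=T_N=p\ge3$ and $N\ge3$.* Put $z_1=z_2=z_3=\frac12$. For $i\le3$, let $x_i$ be $\frac12$ on the residues $\{1,2,3\}\setminus\{i\}$ modulo $p$. Each schedule would have $z_1+z_2=z_1+z_3=z_2+z_3=1$, which is impossible.

*Case $N=2$, $T_1=T_2=p\ge3$, and $T\ge p+3$.* Put $z_2=z_{p+1}=\frac12$. Let $x_1$ be $\frac12$ on the residues $1,2$ modulo $p$. Let $x_2$ be $\frac12$ at the times $2,3,p+1$, and 1 from time $p+3$ on. Component 1 forces $z_2+z_{p+1}=1$ in each schedule. Some schedule has $x_{23}=0$, and its windows $[1,p]$ and $[3,p+2]$ force $z_2=z_{p+1}=1$. □

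### 3.3 Upper bounds

**Proposition 4** (number and height of facets). *The polytope $\operatorname{conv}S$ has at most $(10K)^D$ facets, each of height at most $(10K)^D$.*

**Proof.** Set aside the $D$ inequalities $x_{it}\le z_t$ and $z_t\le1$. For each $i$ and $t$, any other facet contains a schedule with $x_{it}<z_t$, and one with $z_t=0$. Raising $x_{it}$, respectively $z_t$, preserves feasibility. Thus the facet has $a\ge0$.

Consider a schedule that is minimal in the componentwise order. The two neighbours of any replacement of component $i$ are more than $T_i$ apart, so there are at most $2T/T_i$ such replacements. Since $z_t=\max_ix_{it}$, the schedule has at most $4K$ ones.

Let $Q$ be the convex hull of the points $v+e$, where $v$ is a minimal schedule and $e$ is zero or a unit vector. A facet inequality with $a\ge0$ is valid for $Q$. Every tight schedule is a tight minimal schedule plus unit vectors whose coefficients are zero. It therefore lies in the affine hull of the tight points of $Q$. So the inequality defines a facet of $Q$.

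The full-dimensional lattice polytope $Q$ lies in $\{\xi\ge0:\|\xi\|_1\le5K\}$, which has volume $(5K)^D/D!$. A triangulation of $Q$ on its vertices thus has at most $(5K)^D$ simplices. Each facet of $Q$ contains a facet of one of them. The number of facets of $\operatorname{conv}S$ is consequently at most $D+(D+1)(5K)^D\le(10K)^D$.

Finally, take $D$ affinely independent vertices of a facet of $Q$, and subtract one from the others. The differences have $\ell_1$-norm at most $10K$. Their signed maximal minors form a nonzero integer multiple of $a$, and Hadamard's inequality bounds these minors by $(10K)^{D-1}$. □

## 4 A large class of facets for three or more components

**Theorem 5** (main theorem). *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$3\le N\le T_1,\qquad T\ge14T_N,\qquad \kappa:=\min\{T_1,\;NT/T_N\}\ge C\log T_1,$$

*and put $B=\kappa^{\,cNT\,T_1/T_N}$. Then $\operatorname{conv}S$ has at least $B$ facets that each have height at least $B$ and rank at least $\log B/\log D$.*

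**Corollary 6** (matching bounds). *Fix $\gamma\ge1$. Suppose that $3\le N\le T_1$, $T_N\le\gamma T_1$, $14T_N\le T\le T_1^\gamma$, and $K\ge C_\gamma\log T_1$, with $C_\gamma$ sufficiently large. Then the number of facets and the largest height are both $K^{\Theta(NT)}$. The implied constants depend only on $\gamma$.*

The proof has three parts. We first find a face on which components 1 and 2 each store a choice, and the other components repeatedly share the stops of one of the two. We then show how to force linear relations among the coefficients of a facet. Finally we give two sets of such relations, one that records many permutations and one that amplifies coefficients.

### 4.1 A face made of stages

For each *stage* $s=1,\dots,H$, let $U_s$ and $V_s$ be disjoint finite sets with distinct *terminals* $u_s^-,u_s^+\in U_s$ and $v_s^-,v_s^+\in V_s$. Let $R_s$ be a finite set of *clients*.

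A *run* chooses, in each stage, a pair $(u_s,v_s)\in U_s\times V_s$ and an element $w_r\in\{u_s,v_s\}$ for each $r\in R_s$. The choices must satisfy

$$u_s=u_s^+\iff u_{s+1}=u_{s+1}^-,\qquad v_s=v_s^+\iff v_{s+1}=v_{s+1}^-\qquad(s<H).\tag{3}$$

**Lemma 7** (runs as a face). *Let $m\ge4$ and $k\ge1$ be integers. Suppose that $N\ge3$, $T_1\ge30m$, and $T\ge7kHT_N$. If $|U_s|,|V_s|\le m$ and $|R_s|\le k(N-2)$ for all $s$, then the runs correspond bijectively to the schedules of a face. The affine functions on this face are exactly the functions*

$$\sum_{s=1}^H g_s,\qquad g_s=\alpha(u_s)+\alpha(v_s)+\sum_{r\in R_s}y_r(w_r).\tag{4}$$

*For the restriction of an affine function on $\mathbb R^D$, one can take $y_r(w)$ to be its coefficient at a fixed variable associated with $(r,w)$.*

**Proof.** Call a time *open* if it is congruent to $0$, $3$, or $4$ modulo 5. Require $z_t=1$ at open times, and $z_t=x_{jt}$ when $t\equiv j\pmod 5$, for $j=1,2$. Put $W=(2k+3)T_N$, so that $T\ge HW+2T_N$.

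*Components 1 and 2.* Component 1 represents the sets $U_s$, and component 2 the sets $V_s$. In each of these sets, give the non-terminals distinct offsets $o(w)\in\{m+2,\dots,2m-1\}$. Give the terminals the following offsets.

| | terminal $-$ | terminal $+$ |
|---|---|---|
| $s$ odd | $3m$ | $1$ |
| $s$ even | $m+1$ | $2m$ |

Fix $j\in\{1,2\}$ and put $p=5\lfloor T_j/5\rfloor$. Then $p\ge30m$ and $p\le T_j<p+5$. Let $\tau_1=j$ and $\tau_{\ell+1}=\tau_\ell+p$, with one exception. If $\tau_\ell$ is the first term that is at least $sW$, then $\ell$ is the last index of stage $s$, and $\tau_{\ell+1}=\tau_\ell+p-5m$. Stop at the last index $e$ of stage $H$. Every stage has at least two indices, and $\tau_e+T_N<T$.

Layer $\ell$ consists of the times $\tau_\ell+5o(w)$, for $w$ in the set of its stage. Fix $x_{jt}=1$ at the multiples of 5 exceeding $\tau_e+15m+5$. Fix $x_{jt}=0$ at all other times outside the layers.

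The first layer is within $T_j$ of time 0, and the last is within $T_j$ of the first fixed replacement. Skipping either leaves a gap of at least $p+5>T_j$. Skipping an inner layer leaves a gap of at least $2(p-5m)-15m>T_j$. We may therefore require exactly one replacement per layer.

Within a stage, a step from $w$ to $w'$ is feasible exactly when $o(w')\le o(w)$. We require equality. Between stages, the step is feasible exactly when $o(w')\le o(w)+m$. After an odd stage, this says only that terminal $+$ must be followed by terminal $-$. After an even stage, it says only that terminal $-$ must be preceded by terminal $+$. Each condition is an inequality between two variables, and making it tight gives (3).

*Components $i\ge3$.* Split the interval $((s-1)W+3T_N,\,sW]$ into $k$ blocks of length $2T_N$. Three of the five residues are open. Hence the first five times of each block include a time $t$ such that both $t$ and $t+T_i+1$ are open. The times strictly between these two form a window of component $i$. This gives $k(N-2)$ windows in stage $s$, and we assign a different one to each client.

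The times that represent a given $w\in U_s\cup V_s$ form an arithmetic progression with difference at most $T_2\le T_i$. The progression starts before the above interval and ends after it. So the window of client $r$ contains such a time $t(r,w)$, and we associate the variable $x_{i,t(r,w)}$ with $(r,w)$.

Fix the other variables of component $i$ in this window at 0, and make the window constraint tight. Outside its assigned windows, let component $i$ be replaced exactly at the open times.

By (2), client $r$ must now use $t(r,u_s)$ or $t(r,v_s)$. Both are feasible, since the window is flanked by fixed replacements. This gives the bijection. Each coordinate is a constant, the indicator of $w\in\{u_s,v_s\}$, or the indicator of $w_r=w$. All these indicators occur, which proves (4). □

### 4.2 From frames to facets

**Definition 8** (frame and deformation). A *frame* consists of a bipartite graph with sides $U,V$ and edge set $E\subseteq U\times V$, together with numbers $\alpha(w)$ and vectors $y(w)\in\mathbb R^n$ for $w\in U\cup V$, such that

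$$h(u,v):=\alpha(u)+\alpha(v)+\sum_{r}\min\{y_r(u),y_r(v)\}=0\qquad\text{for }(u,v)\in E.\tag{5}$$

It has three distinct marked elements $u^0,u^-,u^+\in U$, at which $\alpha=0$. Its *input* $y_1(u^-)-y_1(u^0)$ and its *output* $y_2(u^0)-y_2(u^+)$ must be positive. We denote by $b$ a number such that $(U\times V)\setminus E$ is a union of $b$ product sets.

A *deformation* of the frame is a family $(\alpha',y')$ such that

$$\alpha'(u)+\alpha'(v)+\sum_r y'_r(w_r)=0\tag{6}$$

whenever $(u,v)\in E$ and each $w_r\in\{u,v\}$ attains the corresponding minimum in (5). Its input and output are defined as above, with $y'$ in place of $y$. □

Comparing two choices in (6) shows that deformations *preserve ties*: if $(u,v)\in E$ and $y_r(u)=y_r(v)$, then $y'_r(u)=y'_r(v)$.

**Proposition 9** (facets from frames). *Let the instance and $m,k,H$ satisfy the assumptions of Lemma 7. Take $H$ frames, each with $|U|,|V|\le m-3$ and $n+b+4\le k(N-2)$. Let $(\bar u,\bar v)$ be an edge of the first frame with $y_1(\bar u)<y_1(\bar v)$. Then there are a facet and a deformation of each frame such that:*

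(a) *each $y'_r(w)$ is the facet coefficient of a variable whose choice depends on the frames only through their vertex sets, marked elements, and numbers $n,b$;*

(b) *the output of each deformation equals the input of the next;*

(c) *$y'_1(\bar u)<y'_1(\bar v)$.*

**Proof.** Positive scaling does not change the deformations of a frame. We may thus assume that the output of each frame equals the input of the next. We turn frame $s$ into stage $s$, with clients $1,\dots,n$ and a few auxiliary ones.

*Step 1: terminals.* Take $M$ larger than all $|y_r(w)|$. Add elements $v^0,v^-,v^+$ to $V$. All their entries are $-M$, except that $y_1(v^-)=y_2(v^+)=M$. Choose their $\alpha$-values so that $h(u^0,v)=0$ for each of them. Then

$$h(u^\pm,v^0)=0,\qquad h(u^-,v^-)=\text{input},\qquad h(u^+,v^+)=-\text{output}.$$

Add the edges $(u^0,v^0)$, $(u^0,v^\pm)$, and $(u^\pm,v^0)$. Add also the *special* edges $(u^-,v^-)$ if $s>1$, and $(u^+,v^+)$ if $s<H$. The terminals of the stage are $u^\pm,v^\pm$. The non-edges are now a union of $b+3$ product sets $X\times Y$.

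*Step 2: penalties for non-edges.* Add an element $u^*$ to $U$, adjacent to all of $V$, with $\alpha(u^*)=nM$ and $y_r(u^*)=-M$ for $r\le n$. Let $M'$ be large. Add a client $*$ with

$$y_*(u^*)=M',\qquad y_*(u)=-M'\quad(u\ne u^*),\qquad y_*(v)=-\alpha(v),$$

and raise $\alpha(u)$ by $M'$ for $u\ne u^*$. For each product set $X\times Y$, add a client with value $M'$ on $X\cup Y$ and 0 elsewhere.

With these clients included in $h$, we have $h(u^*,v)=0$. The value of $h$ is unchanged on all other edges. On non-edges it rises by at least $M'$, and so becomes nonnegative.

*Step 3: the facet.* Apply Lemma 7, and let $g$ be the function (4) for these data. Call the choices in a stage *optimal* if the pair is an edge and every client attains its minimum.

The only negative values of $h$ occur at the special edges $(u^+,v^+)$. By (3), such an edge is chosen exactly when $(u^-,v^-)$ is chosen in the next stage, and the two values cancel. Thus $g\ge0$ on all runs, and $g=0$ on runs that are optimal in every stage.

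Every edge $e$ of stage $s$ extends to such a run. Start from $(u^0,v^0)$ in all other stages. In stage $s+1$, substitute $u^-$ or $v^-$ if $e$ contains $u^+$ or $v^+$, respectively. In stage $s-1$, do the same with the signs interchanged. We call this the *standard extension* of $e$.

Take the standard extension of $(\bar u,\bar v)$, and switch client 1 of the first stage from $\bar u$ to $\bar v$. The resulting run $q$ has $g(q)>0$. By (F1) and (F2), some facet contains all runs with $g=0$ but not $q$. Write its slack on runs in the form (4), with data $(\alpha',y')$ and terms $g'_s$. This gives (a). The slack at $q$ is $y'_1(\bar v)-y'_1(\bar u)$, which gives (c).

*Step 4: separating the stages.* The slack vanishes on all standard extensions. Hence $g'_s$ has a common value $h'_s(e)$ on all optimal choices with edge $e$. In particular, ties are preserved for all clients.

Add constants with sum zero to the $g'_s$, so that $h'_s(u^0,v^0)=0$ for all $s$. By (3), we may also shift $\alpha'(u_s^+)$ and $\alpha'(u_{s+1}^-)$ by opposite amounts, and likewise for $v$. We use these shifts to obtain $h'_s(u^+,v^0)=h'_s(u^0,v^+)=0$ for $s<H$.

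Standard extensions now give $h'_s(u^-,v^0)=h'_s(u^0,v^-)=0$. Only special edges contain two terminals. So standard extensions next give $h'_s(e)=0$ for every non-special edge, and finally

$$h'_s(u^+,v^+)+h'_{s+1}(u^-,v^-)=0\qquad(s<H).\tag{7}$$

*Step 5: removing the auxiliary clients.* Consider an edge $(u,v)$ with $u\ne u^*$. Client $*$ chooses $u$. The client $r$ of $X\times Y$ may choose $u$ if $u\notin X$. If $u\in X$, then $v\notin Y$ and the client chooses $v$. In that case the tie on $(u^*,v)$ gives $y'_r(v)=y'_r(u^*)$.

The contribution of the auxiliary clients therefore depends only on $u$. Absorbing it into $\alpha'(u)$ yields (6) on the original frame.

Moreover, when $(u^-,v^-)$ is an edge,

$$h'(u^-,v^-)-h'(u^-,v^0)-h'(u^0,v^-)+h'(u^0,v^0)=y'_1(u^-)-y'_1(u^0).$$

The last three terms on the left vanish, so $h'(u^-,v^-)$ is the input of the deformation. In the same way, $-h'(u^+,v^+)$ is its output. Hence (7) is (b). □

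### 4.3 Two frames

**Lemma 10** (recording frame). *Let $n=2d+1\ge5$ be prime. Let $\pi_1,\dots,\pi_L$ be any rearrangements of $\omega=(0,1,1,2,2,\dots,d,d)$. There is a frame with $|U|,|V|\le2n+L$ and $b\le n$ that has the following properties.*

(a) *Its graph and marked elements depend only on $n$ and $L$, and $L$ designated elements carry the vectors $\pi_1,\dots,\pi_L$.*

(b) *Its input and output are 1, and it has an edge $(\bar u,\bar v)$ with $y_1(\bar v)-y_1(\bar u)=1$.*

(c) *It has a designated element $v_0$ such that each deformation satisfies $y'(w)-y'(v_0)=\lambda y(w)$ for some $\lambda$ and all $w$.*

**Proof.** Let $V=\{v_0,\dots,v_d\}$, with $y(v_j)=(j,\dots,j)$ and $\alpha(v_j)=-\sum_r\min\{\omega_r,j\}$. Put into $U$ one element for each cyclic shift of $\omega$ and one for each $\pi_a$. These elements carry the corresponding vectors, have $\alpha=0$, and are adjacent to all of $V$.

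For $1\le j\le d$, exactly $n_j=2(d-j+1)$ entries of $\omega$ are at least $j$. For $1\le j<d$, add to $U$ an element $q_j$ adjacent only to $v_{j-1}$ and $v_{j+1}$. Let $n_j-1$ of its entries be $j+1$, and the others $j-1$. Then

$$h(q_j,v_{j+1})-h(q_j,v_{j-1})=2(n_j-1)-n_j-n_{j+1}=0,$$

so $\alpha(q_j)$ can be chosen to satisfy (5). One product set for each $v_j$ covers the non-edges.

Let $u^0,u^-,u^+$ be the shifts $(0,1,1,\dots)$, $(1,1,2,\dots)$, and $(d,0,1,\dots)$. Let $(\bar u,\bar v)=(u^0,v_1)$. Then (a) and (b) hold.

Now consider a deformation. Every entry of every $u\in U$ ties with a neighbour, so $y'_r(u)=y'_r(v_{y_r(u)})$. Put

$$\delta_{rj}=y'_r(v_j)-y'_r(v_{j-1}),\qquad \beta_j=\alpha'(v_{j-1})-\alpha'(v_j).$$

For a cyclic shift $u$, subtracting (6) at $(u,v_{j-1})$ from (6) at $(u,v_j)$ gives

$$\sum_{r:\,y_r(u)\ge j}\delta_{rj}=\beta_j.$$

The index sets run through all cyclic intervals of length $n_j$. Hence $\delta_{rj}=\delta_{r+n_j,j}$, with $r$ taken modulo $n$. Since $n$ is prime and $0<n_j<n$, the value $\delta_{rj}=\delta_j$ is independent of $r$, and $\beta_j=n_j\delta_j$.

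The two edges at $q_j$ now give

$$(n_j-1)(\delta_j+\delta_{j+1})=n_j\delta_j+(n_j-2)\delta_{j+1}.$$

Thus $\delta_j=\delta_{j+1}$, and (c) holds with $\lambda=\delta_1$. □

For the second frame we use the theorem of Alon and Vũ [3]: the largest absolute value of an entry in the inverse of an invertible 0/1 matrix of order $n$ is $n^{(1/2+o(1))n}$.

**Lemma 11** (amplifying frame). *For all sufficiently large $n$ and all odd $L\ge3$, there is a frame with $|U|,|V|\le2n+L$ and $b\le2+4\lceil\log(L+1)\rceil$ such that the output of every deformation is $\rho$ times its input, where $\rho\ge n^{nL/3}$.*

**Proof.** Choose an invertible 0/1 matrix $A_0$ of order $n-2$ with $|(A_0^{-1})_{ij}|\ge n^{n/3}$ for some $i,j$. The system

$$A_0\xi+\eta e_j=0,\qquad\eta+\eta'=0$$

has a one-dimensional solution space. On it, one of the ratios $\xi_i/\eta$ and $\xi_i/\eta'$ equals $\sigma:=-|(A_0^{-1})_{ij}|$.

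Append a zero row and reorder the columns. This gives an $n\times n$ matrix $A$, with entries 0 and 1, whose kernel is spanned by a vector $\zeta=(1,\sigma,\dots)$. Obtain $\bar A$ and $\bar\zeta$ by interchanging the first two coordinates.

Let $U=\{u_0,\dots,u_L\}$, with $\alpha=0$ and $y(u_0)=0$. For $a\ge1$, put $y(u_a)=\sigma^{a-1}\zeta$ if $a$ is odd, and $y(u_a)=\sigma^{a-1}\bar\zeta$ if $a$ is even. Take $M$ larger than all $|y_r(u_a)|$. The set $V$ has three kinds of elements.

- Each row of $A$ gives an element with entry $M$ where the row has a one, and $-M$ elsewhere. It is adjacent to $u_0$ and to the $u_a$ with $a$ odd.
- Each row of $\bar A$ gives such an element, adjacent to the $u_a$ with $a$ even, including $u_0$.
- For $1\le a<L$, an element $c_a$ is adjacent to $u_a$ and $u_{a+1}$. Put $r(a)=2$ for odd $a$ and $r(a)=1$ for even $a$. Both neighbours have the entry $\sigma^a$ in coordinate $r(a)$. Give $c_a$ this entry too, and $-M$ elsewhere.

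Since $A\zeta=\bar A\bar\zeta=0$, the sum of minima in (5) is the same for all neighbours of a given $v\in V$. So $\alpha(v)$ can be chosen to satisfy (5). Mark $(u^0,u^-,u^+)=(u_0,u_1,u_L)$. The input is 1, and the output is $\rho=-\sigma^L=|\sigma|^L$.

Two product sets cover the non-edges at the row elements. For odd $a$, the element $c_a$ is adjacent to $u_{a'}$ exactly when $\lceil a/2\rceil=\lceil a'/2\rceil$. For even $a$, the condition is $\lfloor a/2\rfloor=\lfloor a'/2\rfloor$. Two integers are different exactly when they differ in some binary digit. Each of these two families of non-edges is therefore a union of $2\lceil\log(L+1)\rceil$ product sets.

Consider a deformation and an odd $a$. Subtracting (6) at $u_0$ from (6) at $u_a$ shows that all entries of $A\,(y'(u_a)-y'(u_0))$ are equal. They vanish, because $A$ has a zero row. The same holds with $\bar A$ for even $a$. Hence $y'(u_a)-y'(u_0)=\lambda_a y(u_a)$ for $a\ge1$. The ties at $c_a$ give $\lambda_a=\lambda_{a+1}$. The input is thus $\lambda_1$, and the output is $\lambda_1\rho$. □

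### 4.4 Proof of the main theorem

**Proof of Theorem 5.** By taking $C$ large, we make $\kappa$ and $T_1\ge\kappa$ as large as needed. Put

$$m=\lfloor T_1/30\rfloor,\quad J=\lfloor T/(14T_N)\rfloor,\quad k=\min\{J,\lceil T_1/N\rceil\},\quad H=2\lfloor J/k\rfloor.$$

Then $H\ge2$ and $7kHT_N\le T$. Since $J\ge T/(28T_N)$ and $N\le T_1$, we have $\kappa/28\le kN\le2\kappa$. Therefore

$$k(N-2)\ge\frac{\kappa}{84},\qquad H\ge\frac Jk\ge\frac{NT}{56\,\kappa T_N}.\tag{8}$$

Choose a prime $n\in[\kappa/600,\kappa/300]$ by Bertrand's postulate, and an odd $L\in[m/3,m/2]$. Then $2n+L\le m-3$. Since $\kappa\ge C\log T_1$, the frames of both lemmas have $b\le n$. Hence $n+b+4\le2n+4\le k(N-2)$.

Apply Proposition 9 with recording frames in the odd stages and amplifying frames in the even stages. Use the edge from Lemma 10(b). By parts (a) and (c) of the proposition, the factor $\lambda$ of the first deformation is a positive integer. By part (b), every recording stage has a positive factor, and the output of stage $H$ is at least

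$$B_0:=n^{nLH/6}.$$

This output is a difference of two facet coefficients, so the height is at least $B_0/2$.

By Lemma 10(c), the facet coefficients determine the factor $\lambda$ of each recording stage, which is its input. They then determine all the vectors $\pi_a$. Different choices of these $LH/2$ vectors therefore give different facets. Each vector has $n!/2^{(n-1)/2}\ge n^{n/3}$ possible values, so we obtain at least $B_0$ facets.

Finally, $n\ge\kappa/600\ge\sqrt\kappa$ and $L\ge T_1/100$. Together with (8), this gives $B_0/2\ge B$ for a suitable absolute constant $c$. The rank bound follows from Lemma 2. □

**Proof of Corollary 6.** We have $K\le NT/T_1\le\min\{T_1^\gamma,\gamma NT/T_N\}$. Thus $T_1\ge K^{1/\gamma}$ and $NT/T_N\ge K/\gamma$. For large $C_\gamma$, this implies $\kappa\ge C\log T_1$ and $\log\kappa=\Omega(\log K)$. Now combine Theorem 5 with Proposition 4. □

**Example 12** (two regimes). Let $T$ be large, let $3\le N\le T/14$, and let all life limits equal $\max\{N,\lfloor\sqrt T\rfloor\}$. Then $\kappa\ge\lfloor\sqrt T\rfloor$. There are $(NT)^{\Theta(NT)}$ facets of height $(NT)^{\Theta(NT)}$ and rank $\Omega(NT)$. By Proposition 4, no choice of life limits gives more facets or greater heights, up to the constant in the exponent.

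Alternatively, fix any system with $3\le N\le T_1$ and $T_1$ above an absolute constant, and let $T$ grow. The number of facets and the largest height then grow at least exponentially in $T$. The Chvátal rank is $\Omega(T/\log T)$. □

## 5 Two components

The construction above needs a third component to supply the clients. Large coefficients can also be produced by letting two components share their stops directly.

**Proposition 13** (two components). *Let $N=2$, $T_2\le T_1+1$, and $T\ge250T_1$, with $T_1$ sufficiently large. Then some facet has height at least $2^{T_1/400}$, and hence rank at least $T_1/(400\log D)$.*

**Proof.** *A face.* Put $p=T_1$ and $\nu=\lfloor p/100\rfloor$. For $n=1,\dots,\nu$, *lane* $n$ has four *places* $a=1,\dots,4$, with *positions* $4(n-1)+a$. Component 1 uses the odd lanes, and component 2 the even lanes.

For $\ell=-121,\dots,121$, let $\tau_\ell=\lfloor p/2\rfloor+(\ell+121)(p-1)$. In layer $\ell$, position $u$ of component 1 is the time $\tau_\ell+4u$. Position $v$ of component 2 is the time $\tau_\ell+4v+61-|\ell|$. Replace both components at all times from $\tau_{121}+\lfloor p/2\rfloor$ on, and otherwise only in their layers.

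All times of layer $\ell$ are within $p/5$ of $\tau_\ell$. Hence the first and last gaps are feasible, and no layer can be skipped. We require one replacement per layer for each component.

A step from position $w$ to position $w'$ has length $p'+4(w'-w)$, where $p-2\le p'\le p$. It is thus feasible exactly when $w'\le w$. We require each component to keep its lane throughout. We also require it to keep its place over the negative layers, and again over the positive layers. On the resulting face, each component chooses a lane and three nonincreasing places, called its *start*, *middle*, and *end*.

Positions $u,v$ in lanes at most three apart satisfy $|u-v|\le15$. Their times therefore coincide in exactly one negative layer and in exactly one positive layer. At these two times, $\mu=x_{1t}+x_{2t}-z_t$ is at most the indicator that $(u,v)$ is the pair of starts, respectively ends. Equality holds when $z=\max\{x_1,x_2\}$. In layer 0 no times coincide, since 61 is not divisible by 4.

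*A valid inequality.* Let $G_0=G_1=G_2=G_3=1$ and $G_n=G_{n-1}+G_{n-3}$ for $n\ge4$. Give the middle places of lane $n$ the weights $y(n,\cdot)=(0,G_{n-1},G_n,0)$. For $4\le n\le\nu$, list the following pairs of places.

| lanes $(n,n')$ | starts | ends |
|---|---|---|
| $(n,n-1)$ | $(3,4)$, $(4,3)$ | $(1,1)$, $(2,3)$ |
| $(n,n-3)$ | $(3,4)$, $(4,3)$ | $(2,1)$, $(3,3)$ |

Fix a listed end $(a,a')$. For the start $(3,4)$, a lightest feasible middle is $(a,4)$, of weight $y(n,a)$. For the start $(4,3)$, it is $(4,a')$, of weight $y(n',a')$. Call the corresponding schedules, with $z=\max\{x_1,x_2\}$, *basic*.

In each row of the table, $y(n,a)-y(n',a')$ is the same for both ends. We can therefore attach numbers $\alpha$ to the listed starts and ends so that each basic schedule has middle weight $\alpha(\text{start})+\alpha(\text{end})$. For large $M$, define

$$g=\text{middle weight}+2M-\sum(M+\alpha)\mu,$$

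where the sum runs over all listed starts and ends.

If the start and the end of a schedule are both listed, they belong to the same pair of lanes, and $g\ge0$. Otherwise $g\ge M-\max|\alpha|\ge0$. Moreover, $g=0$ on basic schedules.

*The facet.* For $n'=1,2,3$, take the basic schedule in the lanes $(n'+3,n')$ with start $(4,3)$ and end $(2,1)$. Change its middle from $(4,1)$ to $(4,3)$, keeping $z=\max\{x_1,x_2\}$, and call the result $q_{n'}$. Since $g(q_3)=1$, some facet contains all basic schedules but not $q_3$.

Consider its slack on the schedules of the face with $z=\max\{x_1,x_2\}$. It is a function of the pair of starts, plus a function of the pair of ends, plus weights $y'$ of the two middle places. Each weight $y'$ is a sum of two facet coefficients.

The four basic schedules of a row show that $y'(n,a)-y'(n',a')$ is the same for both ends. With $G'_n=y'(n,3)-y'(n,1)$, this says that

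$$y'(n,2)-y'(n,1)=G'_{n-1},\qquad y'(n,3)-y'(n,2)=G'_{n-3}.$$

Hence $G'_n=G'_{n-1}+G'_{n-3}$ for $n\ge4$.

The slack at $q_{n'}$ is $G'_{n'}$. So $G'_1,G'_2\ge0$ and $G'_3\ge1$. It follows that $G'_{n+3}\ge2G'_n$ for $n\ge3$, and that $G'_\nu\ge2^{\lfloor\nu/3\rfloor-1}$. As $G'_\nu$ is a signed sum of four coefficients, the height is at least $2^{\lfloor\nu/3\rfloor-3}\ge2^{p/400}$. Lemma 2 gives the rank bound. □

If in addition $T=O(T_1)$, then $K$ is bounded, and Proposition 4 shows that the largest height is $2^{\Theta(T)}$.

## 6 Conclusions

The constraints of the replacement model describe its convex hull in exactly the three cases of Proposition 3. Under the assumptions of Corollary 6, the complete description has $K^{\Theta(NT)}$ inequalities, with coefficients as large as $K^{\Theta(NT)}$. This holds already for three components, where optimization is easy. No fixed number of rounds of Chvátal–Gomory rounding completes the description for all instances, even with two components.

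We have estimated the size of the description, not listed its members. Our bounds need not match when the life limits differ widely or the horizon is superpolynomial in $T_1$. For the rank we have only lower bounds. It also remains open whether two components can give $T^{\Omega(T)}$ facets.
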